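# One Unpenalized Feature Can Change the Learning Rate: Saturation of Conditional KRR with Applications to Kernel Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional kernel ridge regression (conditional KRR) exempts a $k$-dimensional function class $\mathcal F$ from the penalty. Known risk bounds suggest that this costs at most $O(k/N)$ on $N$ samples. We compare the risks themselves, each at its best ridge, and find that a single feature can change the rate of convergence. For kernels with eigenvalues of order $i^{-a}$, a class $\mathcal F$ is harmless for all targets in the RKHS exactly when it lies in the range of the kernel's integral operator. One feature of smoothness $t\in(0,2)$ lowers the saturation level of KRR from $2$ to $1+|1-t|$.

Our main result is the risk, with its exact leading constant, of soft thresholding, where $\mathcal F$ is spanned by $k$ Gaussian random features of the kernel. It equals the risk of KRR with a smaller ridge plus an explicit positive term. Consequently, no choice of $k$ and of the ridge asymptotically improves on tuned KRR. Moreover, no nonzero target is learned faster than $N^{-(a+1)/(a+2)}$, whereas KRR attains $N^{-2a/(2a+1)}$ and hard thresholding does not saturate. Unpenalized ReLU features cause the same loss, while randomly sampled Fourier modes remove saturation.

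## 1. Introduction

Kernel estimators often contain a few terms that are not regularized, such as an intercept, a linear trend, or the null space of a spline (Wahba, 1990). Takhanov & Assylbekov (2026) study this construction for an arbitrary class $\mathcal F$ under the name conditional KRR. They propose two ways to obtain $\mathcal F$ from the kernel itself. *Hard thresholding* takes the first $k$ eigenfunctions. *Soft thresholding* takes $k$ samples of the Gaussian process whose covariance is the kernel. They argue that the two behave similarly, because in both cases the residual kernel suppresses the leading modes, and they expect the same of non-Gaussian random features.

Their main bound compares conditional KRR with KRR for the residual kernel. We compare it with KRR for the original kernel and ask: *can exempting a feature from the penalty make an optimally tuned learner slower?* At first sight it cannot. No penalty increases, and the variance grows by at most about $\sigma^2k/N$. The answer is nevertheless yes, and soft thresholding is a case in point.

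Section 2 reduces the risk of conditional KRR to a population quantity, uniformly over the ridge and over growing classes $\mathcal F$ (Theorem 2.2). Section 3 characterizes the fixed classes that never slow learning (Theorem 3.1) and computes the rate produced by one feature of given smoothness (Theorem 3.2).

Section 4 contains the main result, the learning curve of soft thresholding (Theorem 4.1), and then treats other random features (Theorems 4.5 and 4.6). For eigenvalues of order $i^{-a}$ and a nonzero target of smoothness $s\ge2$, the tuned risks have the following orders.

| Unpenalized features | Tuned risk |
|---|---|
| leading eigenfunctions, or sampled Fourier modes, with suitable $k$ | at most $N^{-sa/(sa+1)}$ |
| none (standard KRR) | $N^{-2a/(2a+1)}$ |
| one Gaussian or ReLU random feature | $N^{-(a+1)/(a+2)}$ |
| $k$ Gaussian random features | $k^{1/(a+2)}N^{-(a+1)/(a+2)}+k/N$ |

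Hard and soft thresholding therefore lie on opposite sides of standard KRR.

**Related work.** The rates of KRR are due to Caponnetto & De Vito (2007). Saturation is classical for inverse problems (Neubauer, 1997) and was proved for KRR by Li et al. (2023). Li et al. (2024) give risks with exact constants for spectral algorithms. Conditional KRR is not a spectral algorithm for the original kernel, since the projection onto $\mathcal F$ need not commute with the integral operator. For unpenalized linear features, Bing & Wang (2026) prove an oracle inequality that is never worse than the one for KRR, up to $\sigma^2k/N$. Their bias bound does not use smoothness beyond the RKHS, which is where the effects found here occur.

There are three antecedents of Section 3.

- Boundary conditions limit the rates of smoothing splines (Rice & Rosenblatt, 1983).
- The coefficient of a covariate in a partial spline or spatial model is biased, in a way that depends on the covariate's roughness (Rice, 1986; Dupont et al., 2022; Bolin & Wallin, 2024). That literature is mainly concerned with the coefficient, and we are concerned with prediction.
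- Critical indices like the one in Theorem 3.2 occur in the interpolation of subspaces of codimension one (Ivanov & Kalton, 2001).

When random features *replace* the kernel, they increase the effective ridge (Jacot et al., 2020; Dereziński et al., 2020). Risk formulas for that setting are known (Patil & LeJeune, 2024; Defilippis et al., 2024), and at the level of those formulas random features do not beat tuned KRR (Simon et al., 2024; Ruben et al., 2025). In soft thresholding the exact kernel is kept and the effective ridge decreases. For bounded $k$ the risk does not concentrate, so it has no deterministic equivalent. For large $k$ we use the standard leave-one-out argument, as in Jacot et al. (2020).

## 2. Conditional KRR and its population risk

Let $\mathcal X\subset\mathbb R^n$ be compact and let $P$ be a probability measure with support $\mathcal X$. Let
$$K(x,y)=\sum_{i\ge1}\mu_i\phi_i(x)\phi_i(y),\qquad \mu_1\ge\mu_2\ge\cdots,\qquad \mu_i\asymp i^{-a},\quad a>1,$$
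be the Mercer expansion of a continuous positive definite kernel. We write $L_2$ for the closed span of the $\phi_i$ in $L_2(\mathcal X,P)$, with norm $\|\cdot\|$, and $T$ for the integral operator of $K$ on $L_2$. Put $\mathcal H^s=T^{s/2}L_2$, so that $\mathcal H=\mathcal H^1$ is the RKHS. The minimax rate on balls of $\mathcal H^s$, $s\ge1$, is
$$r_N(s)=N^{-sa/(sa+1)}.$$

Throughout, the target $f\in\mathcal H\setminus\{0\}$ is fixed. We observe $Y_l=f(X_l)+\varepsilon_l$ for $l\le N$. The inputs are i.i.d. from $P$. The noise is i.i.d., centered, of variance $\sigma^2>0$, and independent of the inputs.

A *feature class* is a finite-dimensional space $\mathcal F\subset L_2$ of continuous functions. Its native space is $\mathcal H+\mathcal F$, with the seminorm $|\varphi|_{\mathcal F}=\min\{\|h\|_{\mathcal H}:\varphi-h\in\mathcal F\}$. Conditional KRR is
$$\hat f=\arg\min_{\varphi\in\mathcal H+\mathcal F}\ \frac1N\sum_{l=1}^N(\varphi(X_l)-Y_l)^2+\lambda|\varphi|_{\mathcal F}^2 .$$
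Its risk and its tuned risk are
$$\mathcal E_N(\mathcal F,\lambda)=\mathbb E_\varepsilon\|\hat f-f\|^2,\qquad \mathcal E_N^*(\mathcal F)=\inf_{\lambda>0}\mathcal E_N(\mathcal F,\lambda).$$
The tuned ridge may thus depend on the target, the inputs and the features. Both risks are set to $+\infty$ if a nonzero element of $\mathcal F$ vanishes on the sample. Standard KRR is the case $\mathcal F=0$.

Let $S$ be the population smoother, so that $Sf$ minimizes $\|\varphi-f\|^2+\lambda|\varphi|_{\mathcal F}^2$. Let $Q$ be the projection onto $\mathcal F^\perp$, let $G:\mathbb R^k\to\mathcal F$ be a linear bijection, and let $R=(T+\lambda)^{-1}$. Minimizing first over the unpenalized part, or first over the penalized part, gives
$$I-S=\lambda(QTQ+\lambda)^{-1}Q=\lambda R-\lambda RG\,(G^*RG)^{-1}G^*R. \tag{1}$$
Here $QTQ$ is the operator of the residual kernel. Define
$$B(\mathcal F,\lambda)=\|f-Sf\|^2,\qquad V(\mathcal F,\lambda)=\operatorname{tr}S^2,\qquad \rho_N(\mathcal F,\lambda)=B+\frac{\sigma^2V}N,$$
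and $\rho_N^*(\mathcal F)=\inf_\lambda\rho_N(\mathcal F,\lambda)$. We abbreviate $B_0(\lambda)=B(0,\lambda)=\|\lambda Rf\|^2$ and $d_j(\lambda)=\operatorname{tr}(TR)^j$. For $\lambda$ in a bounded range,
$$d_1\asymp d_2\asymp d_1-d_2\asymp\lambda^{-1/a}. \tag{2}$$

**Lemma 2.1.** *As functions of $\lambda$, $B$ is nondecreasing, while $B/\lambda^2$ and $V$ are nonincreasing. We have $B>0$ unless $f\in\mathcal F$, and*
$$B\le\lambda\|f\|_{\mathcal H}^2,\qquad \max(k,d_2)\le V\le k+d_2,\qquad \operatorname{tr}S\le k+d_1 .$$

*Proof.* Monotonicity and positivity follow from the first form in (1). The bound on $B$ follows by trying $\varphi=f$ in the population objective. Finally, $S\preceq I$, $S$ is the identity on $\mathcal F$, and $S-TR$ is positive semidefinite of rank at most $k$. Eigenvalue interlacing gives the trace bounds. ∎

**Theorem 2.2.** *Fix $\eta\in(\frac a{a+1},1)$ and put $\nu=N^{-\eta}$. Let $\mathcal F_N$ be deterministic feature classes such that, for some $C$ and all large $N$,*
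$$\|\varphi\|_\infty^2\le C\big(\nu^{-1}\|\varphi\|^2+|\varphi|_{\mathcal F_N}^2\big)\quad\text{for all }\varphi\in\mathcal H+\mathcal F_N. \tag{3}$$
*Then almost surely, uniformly over subspaces $\mathcal F\subseteq\mathcal F_N$ and over $\lambda\ge\nu$,*
$$\mathcal E_N(\mathcal F,\lambda)=(1+o(1))\rho_N(\mathcal F,\lambda)+O\Big(\frac{\log^2N}N\Big).$$
*The same relation holds between $\mathcal E^*_N(\mathcal F)$ and $\rho^*_N(\mathcal F)$. Moreover, $\inf_{\mathcal F\supseteq\mathcal F_N}\mathcal E_N^*(\mathcal F)\ge(1-o(1))\sigma^2\dim\mathcal F_N/N$.*

Every fixed class satisfies (3). Indeed, write $\varphi=h+g$ with $g\in\mathcal F$ and $\|h\|_{\mathcal H}=|\varphi|_{\mathcal F}$. Then $\|\varphi\|_\infty\le C(\|h\|_{\mathcal H}+\|g\|)\le C'(\|h\|_{\mathcal H}+\|\varphi\|)$.

Taking $\mathcal F=0$ recovers the known facts that $r_N(2)\lesssim\mathcal E_N^*(0)\lesssim r_N(1)$, and that $\mathcal E_N^*(0)\asymp r_N(2)$ for $f\in\mathcal H^2$.

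## 3. The price of a fixed unpenalized feature

By Lemma 2.1 and Theorem 2.2, a fixed class never makes the rate worse than $r_N(1)$. What it can remove is the benefit of additional smoothness of the target.

**Theorem 3.1.** *Let $\mathcal F$ be a fixed feature class.*

1. *If $\mathcal F\subset\mathcal H^2$, then for every target, $\mathcal E_N^*(\mathcal F)=O(\mathcal E_N^*(0))$ almost surely.*
2. *If $\mathcal F\not\subset\mathcal H^2$, then for some eigenfunction $f=\phi_i$, $\mathcal E_N^*(\mathcal F)/\mathcal E_N^*(0)\to\infty$ almost surely.*

In particular, it is not enough for the features to lie in the RKHS. To measure the loss, say that $g$ has *smoothness $t$* if $\sum_{\mu_i\le x}\langle g,\phi_i\rangle^2=x^{t+o(1)}$ as $x\to0$.

**Theorem 3.2.** *Let $\mathcal F$ be spanned by a feature $g$ of smoothness $t\in(0,2)$. Let $f=Tf_0$, where $f_0\in L_2$ and $\langle f_0,g\rangle\ne0$. Then almost surely*
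$$\mathcal E_N^*(\mathcal F)=r_N\big(1+|1-t|\big)\,N^{o(1)} .$$

**Remark 3.3.** Very rough and very smooth features do little harm. The worst are those at the edge of the RKHS. For example, $g=\sum_i\sqrt{\mu_i/i}\,\phi_i/\log(i+1)$ belongs to $\mathcal H$ and has $t=1$, so it reduces the rate all the way to $r_N(1)N^{o(1)}$.

Ordinary features are affected too. Take the periodic kernel $1+\sum_j j^{-a}\cos(j(x-y))$ with uniform inputs on $[0,2\pi]$. The linear trend $g(x)=x$ has $t=1/a$. Leaving it unpenalized slows the learning of $\sin x$ from $r_N(2)$ to $r_N(2-1/a)N^{o(1)}$.

## 4. Applications to kernel thresholding

### 4.1. Gaussian features: the learning curve of soft thresholding

Assume that the centered Gaussian process with covariance $K$ has continuous paths. Let
$$g_j=\sum_i\sqrt{\mu_i}\,\xi_{ij}\phi_i,\qquad \xi_{ij}\ \text{i.i.d. }\mathcal N(0,1),$$
be samples of it, independent of the data, and let $\mathcal G_k=\operatorname{span}(g_1,\dots,g_k)$. Write $f=\sum_iv_i\sqrt{\mu_i}\phi_i$ and set
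$$\zeta_j=\sum_iv_i\xi_{ij},\qquad Z_k=\sum_{j\le k}\zeta_j^2 .$$
Thus $Z_k$ has the law of $\|f\|_{\mathcal H}^2\chi_k^2$. Define the *effective ridge* $\varkappa\in(0,\lambda)$ by
$$\varkappa=\lambda\Big(1-\frac k{d_1(\varkappa)}\Big). \tag{4}$$
The map $\lambda\mapsto\varkappa$ is an increasing bijection from $(0,\infty)$ onto $\{\varkappa>0:d_1(\varkappa)>k\}$. With $d_1$ and $d_2$ evaluated at $\varkappa$, put
$$\Psi_N(k,\varkappa)=\rho_N(0,\varkappa)+\frac{d_1-d_2}{d_1^2-kd_2}\Big(\varkappa Z_k+\frac{\sigma^2k(d_1-d_2)}N\Big). \tag{5}$$

**Theorem 4.1.** *Fix $\theta\in(\frac1{a+1},\frac1a)$. Almost surely,*
$$\mathcal E_N(\mathcal G_k,\lambda)\sim\Psi_N(k,\varkappa)\qquad\text{as }k+1/\lambda\to\infty,$$
*uniformly over $1\le k\le N^\theta$ and $\lambda\ge N^{-a\theta}$. Moreover, uniformly over $1\le k\le N^\theta$,*
$$\mathcal E_N^*(\mathcal G_k)\sim\inf_{\varkappa:\,d_1(\varkappa)>k}\Psi_N(k,\varkappa)\qquad\text{as }N\to\infty .$$

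The first term in (5) is the risk of standard KRR with ridge $\varkappa$, and the second is positive. This has the following consequences. The implied constants may depend on the target and on the sequence $(g_j)$, but not on $k$ or $N$.

**Corollary 4.2.** *Almost surely, the following statements hold.*

1. *Uniformly over $1\le k\le N^\theta$,*
$$\mathcal E_N^*(\mathcal G_k)\asymp\mathcal E_N^*(0)+k^{\frac1{a+2}}N^{-\frac{a+1}{a+2}}+\frac kN .$$
2. *With $k$ and the ridge both tuned,*
$$\inf_{k\ge1}\mathcal E_N^*(\mathcal G_k)\ge(1-o(1))\,\mathcal E_N^*(0)\qquad\text{and}\qquad \inf_{k\ge1}\mathcal E_N^*(\mathcal G_k)\gtrsim r_N\big(1+\tfrac1a\big).$$
3. *Suppose that $\mu_i\sim\mu\,i^{-a}$, $f\in\mathcal H^{1+1/a}$ and $1\le k=o(N^{1/(a+1)})$. With $\Lambda=\mu\big(\frac{\pi/a}{\sin(\pi/a)}\big)^a$,*
$$\mathcal E_N^*(\mathcal G_k)\sim\frac{a+2}a\,(\Lambda Z_k)^{\frac1{a+2}}\Big(\frac{(a-1)\sigma^2}{(a+1)N}\Big)^{\frac{a+1}{a+2}} .$$

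For fixed $k$, the rescaled risk in part 3 has a random limit, which increases strictly with $k$. For $K(x,y)=\min(x,y)$ and uniform inputs on $[0,1]$, one unpenalized Brownian path turns the rate $N^{-4/5}$ into $N^{-3/4}$. With $k\asymp N^{1/3}$ paths the rate is $N^{-2/3}$, however smooth the target.

**Remark 4.3.** The analogy with hard thresholding fails for the following reason. By the law of large numbers, $\sum_i(\sum_j\beta_j\xi_{ij})^2=\infty$ for all $\beta\neq0$, so $\mathcal G_k\cap\mathcal H=\{0\}$ almost surely. Hence $|f|_{\mathcal G_k}=\|f\|_{\mathcal H}$, and no part of the target is released from the penalty.

The estimator uses the features all the same. For $k=1$, the feature receives a coefficient close to $\zeta_1/d_1$. The part of it that the kernel term fails to cancel has squared norm of order $\lambda d_1$. The resulting squared bias, of order $\lambda/d_1\asymp\lambda^{1+1/a}$, exceeds $\lambda^2$.

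At a *fixed* ridge, increasing $k$ lowers $\varkappa$. So $k$ can stand in for tuning when $\lambda$ is too large, which is consistent with the U-shaped curves reported by Takhanov & Assylbekov (2026).

**Remark 4.4.** For large $k$, the excess term in (5) is asymptotic to
$$\frac{d_1-d_2}{m-d_2}\Big(\varkappa\|f\|_{\mathcal H}^2+\frac{\sigma^2(d_1-d_2)}N\Big),\qquad m=\frac{d_1^2}k .$$
When $N\gg d_1$, this is also the leading excess term in the risk formula for ridge regression with $m$ random features (see Section 3 of Ruben et al., 2025). In this sense, *adding* $k$ unpenalized random features to the exact kernel is as harmful as *replacing* the kernel by $d_1^2/k$ random features. The proofs do not use this comparison.

### 4.2. Other random features and hard thresholding

Now let $g=\sum_i\sqrt{\mu_i}\,\xi_i\phi_i$ be any random continuous function with $\mathbb E\,g(x)g(y)=K(x,y)$. Let $\mathcal R_k$ be the span of $k$ independent copies $g_1,\dots,g_k$, independent of the data. For fixed $k$, the slowdown requires only a law of large numbers for the coefficients.

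**Theorem 4.5.** *Suppose that $\frac1m\sum_{i\le m}\xi_i^2$ converges almost surely to a limit $\ell(g)\in(0,\infty)$. Fix $k\ge1$ and $f=Tf_0$, and redefine $Z_k=\sum_{j\le k}\langle g_j,f_0\rangle^2/\ell(g_j)$. The event $\{Z_k>0\}$ has positive probability, and almost surely on it*
$$\mathcal E_N^*(\mathcal R_k)\sim\inf_{\varkappa:\,d_1(\varkappa)>k}\Psi_N(k,\varkappa)\asymp r_N\big(1+\tfrac1a\big).$$

For example, let $g(x)=\mathrm{ReLU}(\omega^\top x)$ with $\omega\sim\mathcal N(0,I_n)$ and uniform inputs on $\mathbb S^{n-1}$, $n\ge2$. The eigenfunctions are the spherical harmonics of degree $1$ and of even degree, and $a=\frac{n+2}{n-1}$ (Bach, 2017, Appendix D). By the Funk–Hecke and addition formulas, the average of $\xi_i^2$ over each degree is $|\omega|^2/n$. Each degree makes up a vanishing fraction of the modes preceding it, so $\ell(g)=|\omega|^2/n$.

For the linear target $f(x)=x_1$ we have $Z_1>0$ almost surely. One unpenalized neuron therefore lowers the rate exponent from $\frac{2n+4}{3n+3}$ to $\frac{2n+1}{3n}$.

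Another representation of a kernel can have the opposite effect. Part 1 below is the classical rate of a series estimator and is included for comparison.

**Theorem 4.6.** *Let $f\in\mathcal H^s$ with $s\ge1$.*

1. *If $k=\lceil N^{1/(sa+1)}\rceil$, then $\mathcal E_N^*(\operatorname{span}(\phi_1,\dots,\phi_k))=O(r_N(s))$ almost surely.*
2. *Suppose that $\sup_i\|\phi_i\|_\infty<\infty$. Let $g=\sqrt{\operatorname{tr}T}\,\phi_J$, where $\mathbb P(J=i)=\mu_i/\operatorname{tr}T$. If $k=\lceil N^{a/(sa+1)}\rceil$, then $\mathcal E_N^*(\mathcal R_k)=O_{\mathbb P}(r_N(s))$.*

For the periodic kernel of Remark 3.3, part 2 describes randomly sampled Fourier modes. They have the same second moments as the Gaussian features. Yet they remove saturation, while the Gaussian features lower its level to $1+1/a$.

## 5. Conclusions and open problems

An unpenalized feature adds little variance, but unless it lies in $\mathcal H^2$ it can add enough bias to change the rate. For soft thresholding we computed this effect to first order, for bounded and for growing $k$.

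The results are asymptotic and assume polynomial eigenvalue decay and a target in the RKHS. We do not know the analogue of (5) for exponentially decaying spectra, or for ReLU features when $k$ grows with $N$. It also remains open to extend the exponent of Theorem 3.2 to arbitrary classes of dimension greater than one.

## A. Proof of Theorem 2.2

Equip $\mathcal H+\mathcal F$ with the Hilbert norm $\|\varphi\|_\lambda^2=\|\varphi\|^2+\lambda|\varphi|_{\mathcal F}^2$, and let $e(x)$ represent evaluation at $x$. The normal equations for $S$ read $\langle S\varphi,\psi\rangle_\lambda=\langle\varphi,\psi\rangle$. Hence, on this space, $S=\mathbb E\,e(X)\otimes e(X)$, with the same nonzero eigenvalues as on $L_2$. Put
$$\Delta(\varphi,\psi)=\frac1N\sum_l\varphi(X_l)\psi(X_l)-\langle\varphi,\psi\rangle .$$

**Concentration.** We use the following case of the operator Bernstein inequality (Tropp, 2015, Theorem 7.3.1; Minsker, 2017, for Hilbert spaces). Let $e_l$ be i.i.d. with $\|e_l\|^2\le L$ and $\frac12\le\|\mathbb E\,e_1\otimes e_1\|\le1$. Then, for $C\sqrt{L/N}\le\epsilon\le1$,
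$$\mathbb P\Big(\Big\|\frac1N\sum_le_l\otimes e_l-\mathbb E\,e_1\otimes e_1\Big\|>\epsilon\Big)\le CL\,e^{-cN\epsilon^2/L}.$$

Apply it to $\mathcal F_N$ with $\lambda=\nu$. By (3) we may take $L=C/\nu$, and $\|S\|\ge\mu_1/(\mu_1+\nu)$. Take $\epsilon^2=C'\log N/(N\nu)$, which tends to zero. For large $C'$, the Borel–Cantelli lemma shows that almost surely, for all large $N$,
$$|\Delta(\varphi,\psi)|\le\epsilon\|\varphi\|_\nu\|\psi\|_\nu\qquad\text{for all }\varphi,\psi. \tag{6}$$
Passing to a subspace of $\mathcal F_N$ can only increase the seminorm. So (6) holds for all $\mathcal F\subseteq\mathcal F_N$ at once. It also shows that no nonzero element of $\mathcal F_N$ vanishes on the sample. Fix such an $\mathcal F$ and $\lambda\ge\nu$.

**Bias.** Let $b=f-Sf$ and $\hat b=f-\mathbb E_\varepsilon\hat f$. The normal equations give, for all $\psi$,
$$\langle b,\psi\rangle_\lambda=\lambda\langle f,\psi\rangle_{\mathcal F}=\langle\hat b,\psi\rangle_\lambda+\Delta(\hat b,\psi).$$
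Taking $\psi=b$ in the first equality shows that $|b|_{\mathcal F}\le\|f\|_{\mathcal H}$. Taking $\psi=\hat b-b$ gives $\|\psi\|_\lambda^2+\Delta(\psi,\psi)=-\Delta(b,\psi)$. By (6),
$$(1-\epsilon)\|\hat b-b\|_\lambda\le\epsilon\|b\|_\nu\le\epsilon\|b\|+\epsilon\sqrt\nu\,\|f\|_{\mathcal H}.$$
Since $\epsilon^2\nu=O(\log N/N)$, it follows that $\|\hat b\|^2=(1+o(1))B+O(\log^2N/N)$.

**Variance.** Let $E$ represent $\Delta$ in the inner product $\langle\cdot,\cdot\rangle_\lambda$, so that $\|E\|\le\epsilon$. Then $\hat f-\mathbb E_\varepsilon\hat f=(I+E)^{-1}\frac1N\sum_l\varepsilon_le(X_l)$. Its expected squared $L_2$ norm is
$$\frac{\sigma^2}N\operatorname{tr}\big[S(I+E)^{-1}(S+E)(I+E)^{-1}\big]=\frac{\sigma^2}N\big(V+O(\epsilon\operatorname{tr}S)\big).$$
By Lemma 2.1 and (2), $\operatorname{tr}S\le C(V+1)$. This proves the first assertion.

**Smaller ridges and larger classes.** Theorem 3.2 of Takhanov & Assylbekov (2026) states that $\hat f$ is the least squares fit on $\mathcal F$ plus the KRR fit to its residuals with the empirical residual kernel $K'$. This kernel is obtained from $K$ by removing, in each variable, the empirical projection onto $\mathcal F$. The vector $\mathbf k'(x)=(K'(X_l,x))_l$ is orthogonal to the sampled features, so the two fits are uncorrelated. With $\mathbf K'$ the Gram matrix of $K'$,
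$$\operatorname{Var}_\varepsilon\hat f(x)=\sigma^2\sup_{0\ne\varphi\in\mathcal F}\frac{\varphi(x)^2}{\sum_l\varphi(X_l)^2}+\sigma^2\big|(\mathbf K'+N\lambda)^{-1}\mathbf k'(x)\big|^2. \tag{7}$$

This expression is nonincreasing in $\lambda$, and so is $V$. Hence, for $\lambda<\nu$, both $\mathcal E_N$ and $\rho_N$ are at least $(1-o(1))\sigma^2V(\mathcal F,\nu)/N$. Because $\eta>a/(a+1)$, we have $B(\mathcal F,\nu)=O(\nu)=o(d_2(\nu)/N)$. The lower bound is therefore $(1-o(1))\rho_N(\mathcal F,\nu)$. So restricting either infimum to $\lambda\ge\nu$ changes it by a factor $1+o(1)$, which proves the second assertion.

The first term of (7) increases with $\mathcal F$. For $\mathcal F_N$, its integral over $P$ is $\sigma^2\operatorname{tr}\hat\Gamma^{-1}/N$, where $\hat\Gamma$ is the empirical Gram matrix of an orthonormal basis. By (6), $\hat\Gamma\preceq(1+\epsilon)I$. This gives the last assertion. ∎

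## B. Proofs of Theorems 3.1 and 3.2

By Theorem 2.2, it suffices to study $\rho_N^*$. By (1),
$$f-Sf=\lambda Rf-\lambda RG\beta,\qquad\beta=(G^*RG)^{-1}G^*Rf. \tag{8}$$

**Proof of Theorem 3.1.** Suppose that $\mathcal F\subset\mathcal H^2$, and let $\lambda\le1$. Then $RG$ is bounded uniformly in $\lambda$, and $G^*RG\succeq G^*(T+1)^{-1}G\succ0$. So $\beta$ is bounded and $\|\lambda RG\beta\|=O(\lambda)$. Since $B_0(\lambda)\ge\lambda^2B_0(1)$, we get $B\le CB_0$. Also $V\le k+d_2\le Cd_2$. For large $N$ the near-optimal ridges of KRR are below $1$, so part 1 follows.

For part 2, the first form in (1) and the spectral theorem show that $B/\lambda^2$ stays bounded as $\lambda\to0$ exactly when $Qf$ is in the range of $QTQ$. This means $f\in\mathcal F+T\mathcal F^\perp$. Since $T$ is injective, for $f=Tf_0$ the condition becomes
$$f_0\in\mathcal F^\perp+T^{-1}(\mathcal F\cap\mathcal H^2).$$
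This subspace is closed and has codimension at least $k-\dim(\mathcal F\cap\mathcal H^2)\ge1$. It therefore omits some $\phi_i$.

Take $f=\phi_i$. For each $M$ there is $\lambda_M\in(0,1]$ such that $B\ge M\min(\lambda,\lambda_M)^2$ for all $\lambda$. Together with $V\ge d_2$, this gives $\rho_N^*(\mathcal F)\ge cM^{1/(2a+1)}r_N(2)$ for large $N$, with $c$ independent of $M$. Since $\mathcal E_N^*(0)\asymp r_N(2)$, the ratio diverges. ∎

**Proof of Theorem 3.2.** Let $m(x)=\sum_{\mu_i\le x}\langle g,\phi_i\rangle^2$. For $j=1,2$,
$$\langle g,R^jg\rangle=\int_0^\infty\frac{j\,m(x)\,dx}{(x+\lambda)^{j+1}}=\lambda^{\min(t-j,0)+o(1)}\qquad(\lambda\to0).$$
Also $\langle g,Rf\rangle\to\langle g,f_0\rangle\ne0$. The second term in (8) therefore has squared norm
$$\lambda^{t-2\min(t-1,0)+o(1)}=\lambda^{s+o(1)},\qquad s=1+|1-t|<2 .$$
The first term has squared norm $O(\lambda^2)$. Thus $B=\lambda^{s+o(1)}$ and $V\asymp\lambda^{-1/a}$. Minimizing $B+\sigma^2V/N$ proves the claim. ∎

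## C. Proof of Theorem 4.1

### C.1. The population statement

Put $u=1/\lambda$. We allow $u=0$, reading $\lambda R$ as $(I+uT)^{-1}$. With $d_1,d_2$ evaluated at $\varkappa$, let
$$\gamma=\frac{d_1-d_2}{d_1^2-kd_2}.$$
Since $1\le k\le d_1$, (2) gives $d_1^2-kd_2\asymp d_1^2$ and $\gamma\asymp1/d_1$.

**Lemma C.1.** *Almost surely, as $k+u\to\infty$ with $k\ge1$ and $u\ge0$,*
$$B(\mathcal G_k,\lambda)\sim B_0(\varkappa)+\gamma\varkappa Z_k,\qquad V(\mathcal G_k,\lambda)\sim d_2+k\gamma(d_1-d_2).$$

We begin with the deterministic side. With $y=1/\varkappa$, equation (4) reads $u=y(1-k/d_1)$. Since $y\,\partial_yd_1=d_1-d_2$, differentiation gives
$$y'(u)=\frac{d_1^2}{d_1^2-kd_2}\in[1,C],\qquad 1-\frac{uy'}y=k\gamma. \tag{9}$$
If $\varkappa$ is multiplied by $1+O(\delta)$, then so are $B_0$, $d_1$, $d_2$, $d_1-d_2$ and $d_1^2-kd_2$, and hence also $\gamma$ and $y'$. We refer to this as *stability*.

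As $k+u\to\infty$ we have $y\to\infty$. By (9), rounding $u$ up or down changes $\varkappa$ by a factor $1+o(1)$. Since $B$ and $V$ are monotone in $u$, it suffices to prove the lemma for integer $u$.

We use two Gaussian inequalities. Each holds with probability at least $1-2e^{-t}$. For a standard Gaussian vector $\xi$ and a matrix $M\succeq0$, Lemma 1 of Laurent & Massart (2000) gives
$$|\xi^\top M\xi-\operatorname{tr}M|\le2\sqrt{t\operatorname{tr}M^2}+2t\|M\|. \tag{10}$$
For independent standard Gaussian vectors $\xi_i\in\mathbb R^k$ and summable weights $c_i\in[0,1]$, applying (10) on a $\frac14$-net of the sphere gives
$$\Big\|\sum_ic_i(\xi_i\xi_i^\top-I)\Big\|\le C\Big(\sqrt{(k+t)\textstyle\sum_ic_i}+k+t\Big). \tag{11}$$

From now on $\xi_i=(\xi_{i1},\dots,\xi_{ik})^\top$, $G\beta=\sum_j\beta_jg_j$, and
$$q_i=\frac1{1+u\mu_i},\qquad p_i=1-q_i .$$
Almost surely $Z_k/k\to\|f\|_{\mathcal H}^2$ and $Z_1>0$, so $Z_k\asymp k$ for all $k\ge1$.

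Every sequence with $k+u\to\infty$ has a subsequence along which either $u/k^a\to\infty$, or $u\le Ak^a$ for a fixed integer $A$. We treat the two cases in turn. Each use of (10) or (11) will have failure probabilities that are summable over the relevant integer pairs $(k,u)$. By the Borel–Cantelli lemma, one event of probability one then serves for all sequences.

### C.2. Few features: $u/k^a\to\infty$

Here $k=o(d_1(\lambda))$. By (4), $\varkappa\sim\lambda$, so by stability we may evaluate all quantities at $\lambda$. We have $\gamma\sim(d_1-d_2)/d_1^2$. The claim for $V$ follows from $V=d_2+O(k)$.

Use $t=\sqrt{d_1(\lambda)}$, for which $e^{-t}$ is summable over the pairs with $k^a\le u$. By (11), in operator norm,
$$G^*RG=\sum_ip_i\xi_i\xi_i^\top=d_1(I+o(1)),\qquad \lambda G^*R^2G=\sum_ip_iq_i\xi_i\xi_i^\top=(d_1-d_2)(I+o(1)). \tag{12}$$

Next we show that $z=G^*Rf$ satisfies $|z|^2\sim Z_k$. We have $\zeta_j-z_j=\sum_iq_iv_i\xi_{ij}$. Let
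$$M_{mj}=\sup_{i\ge m}\Big|\sum_{l\ge i}v_l\xi_{lj}\Big| .$$
Since $q_i$ increases with $i$ and is at most $1$, summation by parts gives $|\zeta_j-z_j|\le q_mM_{1j}+M_{mj}$ for every $m$.

Almost surely $M_{mj}$ decreases to $0$ as $m\to\infty$, and Doob's inequality gives $\mathbb EM_{mj}^2\le C\sum_{i\ge m}v_i^2$. By the strong law, $\sup_k\frac1k\sum_{j\le k}M_{mj}^2$ is almost surely finite and tends to $0$ as $m\to\infty$. For fixed $m$, $q_m\to0$ as $u\to\infty$. Hence $\sum_{j\le k}(z_j-\zeta_j)^2=o(k)$, as required.

By (12), the coefficient vector in (8) satisfies $|\beta|^2\sim Z_k/d_1^2$, and
$$\|\lambda RG\beta\|^2\sim\lambda(d_1-d_2)Z_k/d_1^2\sim\gamma\varkappa Z_k .$$

It remains to bound the cross term $\langle\lambda Rf,\lambda RG\beta\rangle=\beta^\top G^*\lambda^2R^2f$. The coordinates of $G^*\lambda^2R^2f$ are independent centered Gaussians with variance $\|T^{1/2}\lambda^2R^2f\|^2\le\lambda B_0$. By (10), the squared norm of this vector is at most $C(k+t)\lambda B_0=o(d_1\lambda B_0)$. So the cross term is
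$$o\Big(\sqrt{B_0\cdot\lambda Z_k/d_1}\Big)=o(B_0+\gamma\varkappa Z_k).$$
This proves the lemma in the first case.

### C.3. Many features: $u\le Ak^a$

Now $k\to\infty$, and constants may depend on $A$. We have $d_1\ge k$, and either $d_1\le2k$ or $y\le2u$. Therefore
$$y\asymp k^a,\qquad d_1\asymp k,\qquad k\gamma\asymp1 .$$
Put
$$w_i=\mu_iq_i,\qquad W=\sum_iw_i\xi_i\xi_i^\top,\qquad\tau(u)=\operatorname{tr}W^{-1},\qquad D(u)=\operatorname{tr}S .$$
We compare $\tau$ with $\bar\tau=y-u$, and $D$ with $\bar D=d_1(\varkappa)$.

**Step 1: the two traces.** Let $W_{-i}$ be $W$ without its $i$-th term, and let $\tau_i=\xi_i^\top W_{-i}^{-1}\xi_i$. The Sherman–Morrison formula, applied to $\operatorname{tr}(W^{-1}W)$ and to the diagonal of (1), gives
$$k=\sum_i\frac{w_i\tau_i}{1+w_i\tau_i},\qquad D=\sum_i\frac{\mu_i(u+\tau_i)}{1+\mu_i(u+\tau_i)}. \tag{13}$$

Choose a large absolute integer $L$. By (11) with $t=k$, the sum of $\xi_i\xi_i^\top$ over each of the blocks $Lk<i\le2Lk$ and $2Lk<i\le3Lk$ is at least $(Lk/2)I$. On these blocks $w_i\ge ck^{-a}$. Thus
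$$\|W^{-1}\|\le\sup_i\|W_{-i}^{-1}\|\le Ck^{a-1}. \tag{14}$$
The difference $W_{-i}^{-1}-W^{-1}$ has rank one, so its trace is $O(k^{a-1})$. Apply (10) conditionally on $W_{-i}$, with $t=\sqrt k+2\log i$. This gives, for all $i$ at once,
$$|\tau_i-\tau|\le Ck^{a-1/4}(1+\log i). \tag{15}$$

By (14), $\tau\le Ck^a$. By (13) and (15),
$$k\le\frac k2+\sum_{i>k/2}\mu_i\tau_i\le\frac k2+Ck^{1-a}\tau+o(k).$$
Hence $\tau\asymp k^a$.

Each summand in (13) is a nonnegative, increasing, concave function $\chi$ of $\tau_i$. So $|\chi(\tau_i)-\chi(\tau)|\le\chi(\tau)\,|\tau_i/\tau-1|$. Also $\chi(\tau)\le\min(1,Ck^ai^{-a})$. Replacing every $\tau_i$ by $\tau$ therefore changes each sum in (13) by $O(k^{3/4}\log k)=o(k)$.

The function $x\mapsto\sum_iw_ix/(1+w_ix)$ equals $(1-u/y)d_1=k$ at $x=\bar\tau$. Its derivative is at least $ck^{1-a}$ for $x\le Ck^a$, as the indices $k<i\le2k$ show. So the first identity in (13) determines $\tau$, and then the second determines $D$:
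$$\tau=\bar\tau+o(k^a),\qquad D=\bar D+o(k). \tag{16}$$
By monotonicity in $u$, (16) holds uniformly over real $u\in[0,Ak^a]$, for every $A$.

**Step 2: their derivatives.** The function $\tau$ is increasing and concave in $u$, because for every $b\in\mathbb R^k$,
$$b^\top W^{-1}b=\min\Big\{\sum_ix_i^2(u+1/\mu_i):\ \sum_ix_i\xi_i=b\Big\}.$$
Let $\alpha_j$ be the eigenvalues of $QTQ$. By (1), $D=k+\sum_j\frac{u\alpha_j}{1+u\alpha_j}$. Hence $D$ is also increasing and concave, and $V=D-uD'$.

For small $\delta>0$, concavity gives
$$\frac{\tau((1+\delta)u)-\tau(u)}\delta\le u\tau'(u)\le\frac{\tau(u)-\tau((1-\delta)u)}\delta .$$
By (16), the mean value theorem and stability, both outer terms equal $u\bar\tau'(u)+O(\delta k^a)+o(k^a)/\delta$. Letting $k\to\infty$ and then $\delta\to0$ yields $u\tau'=u\bar\tau'+o(k^a)$. The same argument, with $\bar D'=(d_1-d_2)y'/y$, gives $uD'=u\bar D'+o(k)$. Using (9), we obtain
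$$\tau-u\tau'=yk\gamma+o(k^a),\qquad V=d_2+k\gamma(d_1-d_2)+o(k). \tag{17}$$
This proves the claim for $V$.

For later use, note that $w_i'=-w_i^2$ and $w_i-uw_i^2=w_iq_i$. Therefore
$$\tau-u\tau'=\operatorname{tr}(W^{-1}UW^{-1}),\qquad U=\sum_iw_iq_i\xi_i\xi_i^\top\preceq W. \tag{18}$$

**Step 3: targets with finitely many modes.** By (8), $\beta$ minimizes $\sum_iw_i(v_i-\xi_i^\top\beta)^2$, and
$$B=\sum_iw_iq_i(v_i-\xi_i^\top\beta)^2 .$$
Suppose first that $v_i=0$ for $i>m$, with $m$ fixed. Let $W_\circ$ and $U_\circ$ be the sums defining $W$ and $U$, restricted to $i>m$. Let $\Xi$ be the matrix with rows $\xi_1^\top,\dots,\xi_m^\top$, and set $e_i=w_i(v_i-\xi_i^\top\beta)$ for $i\le m$. The normal equation is $W_\circ\beta=\Xi^\top e$. Hence, with $M=W_\circ^{-1}U_\circ W_\circ^{-1}$,
$$\big(\operatorname{diag}(1/w_i)+\Xi W_\circ^{-1}\Xi^\top\big)e=v,\qquad B=\sum_{i\le m}\frac{e_i^2}{\mu_i}+e^\top\Xi M\Xi^\top e .$$

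As in (14), the matrices $W_\circ^{-1}$, $M$ and $W^{-1}UW^{-1}$ have norm $O(k^{a-1})$. The differences $W_\circ^{-1}-W^{-1}$ and $M-W^{-1}UW^{-1}$ have rank at most $3m$. So (16)–(18) give
$$\operatorname{tr}W_\circ^{-1}=\bar\tau+o(k^a),\qquad\operatorname{tr}M=yk\gamma+o(k^a).$$
Both matrices are independent of $\Xi$. By (10) with $t=\sqrt k$, and by polarization,
$$\Xi W_\circ^{-1}\Xi^\top=\bar\tau I+o(k^a),\qquad\Xi M\Xi^\top=yk\gamma I+o(k^a).$$
Since $1/w_i=u+O(1)$ for $i\le m$ and $u+\bar\tau=y$, we get $e=\varkappa(v+o(1))$. Therefore
$$B=\varkappa\big(k\gamma|v|^2+o(1)\big). \tag{19}$$

**Step 4: general targets.** The quantity $\sqrt B$ is a seminorm of $v$. To extend (19) to all $v\in\ell^2$, it suffices to show that $B\le C\varkappa|v|^2$ for all $v$ at once. We use the range-finder argument of Halko et al. (2011).

Let $m=\lfloor k/L\rfloor$. Two applications of (11), with $t=m$, give
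$$\Xi\Xi^\top\succeq\frac k2I,\qquad\Big\|\sum_{i>m}\mu_i\xi_i\xi_i^\top\Big\|\le Ck^{1-a}.$$
Choose $\beta$ with $\xi_i^\top\beta=v_i$ for $i\le m$ and $|\beta|^2\le2|v|^2/k$. By the first form in (1),
$$B\le\|Qf\|^2\le\sum_{i>m}\mu_i(v_i-\xi_i^\top\beta)^2\le Ck^{-a}|v|^2\le C\varkappa|v|^2 .$$
So (19) holds for our target.

Finally, $Z_k\sim k|v|^2$, $k\gamma\asymp1$, and $B_0(\varkappa)=o(\varkappa)$ by dominated convergence. Thus (19) is the claim for $B$, and Lemma C.1 is proved. ∎

### C.4. Passing to the sample

Choose $\eta\in(a\theta,1)$ and let $k=\lfloor N^\theta\rfloor$, so that $k=o(d_1(\nu))$. We check (3) for $\mathcal F_N=\mathcal G_k$.

By (11) with $t=\sqrt{d_1(\nu)}$, almost surely for large $N$ we have $G^*(T+\nu)^{-1}G\succeq\frac12d_1(\nu)I$. Write $\varphi=h+G\beta$ with $\|h\|_{\mathcal H}=|\varphi|_{\mathcal G_k}$. Minimizing over $h$ for this $\beta$ shows that
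$$\|\varphi\|^2+\nu\|h\|_{\mathcal H}^2\ge\nu\,\beta^\top G^*(T+\nu)^{-1}G\beta\ge\tfrac12\nu\,d_1(\nu)|\beta|^2 .$$
By Fernique's theorem $\mathbb E\|g_1\|_\infty^2<\infty$, so $\sum_{j\le k}\|g_j\|_\infty^2=O(k)$ almost surely. Hence $\|\varphi\|_\infty^2\le C(\|h\|_{\mathcal H}^2+k|\beta|^2)$, and (3) follows.

Apply Theorem 2.2 conditionally on the features. Its additive error is negligible, since $\Psi_N\ge\rho_N^*(0)\gtrsim r_N(2)$. Lemma C.1 now gives the first assertion of Theorem 4.1.

For the second assertion, take $\lambda=r_N(1)$. By Lemmas 2.1 and C.1, both $\rho_N$ and $\Psi_N$ then tend to zero, uniformly in $k\le N^\theta$. On any set $\{k+u\le M\}$, both are bounded below by a positive constant, because $f\notin\mathcal G_k$ (Remark 4.3) and $B_0>0$. So the near-minimizers of both satisfy $k+u\to\infty$, where Lemma C.1 applies. ∎

## D. Proof of Corollary 4.2

Write $d=d_1(\varkappa)>k$. Since $\gamma\asymp1/d$, $\varkappa\asymp d^{-a}$ and $Z_k\asymp k$,
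$$\Psi_N\asymp B_0(\varkappa)+kd^{-a-1}+d/N. \tag{20}$$
The right side is at least a constant times each of the three terms in part 1. For the upper bound, let $d^*$ be the value of $d_1$ at a near-optimal ridge for KRR. Take $d=\max(d^*,(kN)^{1/(a+2)},2k)$, and use that the first two terms of (20) decrease with $d$.

For $k\le N^\theta$, part 2 follows from $\Psi_N\ge\rho_N^*(0)\sim\mathcal E^*_N(0)$ and from part 1. For $k>N^\theta$, the last assertion of Theorem 2.2 gives $\mathcal E_N^*(\mathcal G_k)\gtrsim N^{\theta-1}$. This is of larger order than $r_N(1)$, and hence than both lower bounds.

In part 3, comparison with integrals gives $\varkappa\sim\Lambda d^{-a}$ and $d_2\sim(1-1/a)d$. Since $1+1/a<2$, dominated convergence gives $B_0(\varkappa)=o(d^{-a-1})$. By (20), near-minimizers have $d\asymp(kN)^{1/(a+2)}\gg k$. In that range,
$$\Psi_N\sim\frac1a\Big(\Lambda Z_kd^{-a-1}+\frac{(a-1)\sigma^2d}N\Big).$$
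Minimizing over $d$ gives the stated formula. ∎

## E. Proofs of Theorems 4.5 and 4.6

**Proof of Theorem 4.5.** We have $\mathbb E\langle g,f_0\rangle^2=\langle f_0,Tf_0\rangle>0$, so $\mathbb P(Z_k>0)>0$. Let $\xi_{ij}$ be the coefficients of $g_j$. For each $j$ they are orthonormal random variables.

Consider the matrices $\big(\sum_ic_i\xi_{ij}\xi_{ij'}\big)_{j,j'\le k}$ for $c_i=p_i$ and for $c_i=p_i^2$. The weights decrease with $i$, so summation by parts shows that the $j$-th diagonal entry is asymptotic to $\ell(g_j)\sum_ic_i$ as $\lambda\to0$. By independence, an off-diagonal entry has second moment $\sum_ic_i^2\le d_1$.

Along $\lambda=m^{-2a}$, $m\in\mathbb N$, we have $d_1\asymp m^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, the off-diagonal entries are almost surely $o(d_1)$ along this sequence. Since $p_iq_i=p_i-p_i^2$, (12) holds there with $I$ replaced by $\operatorname{diag}(\ell(g_j))$.

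Also $G^*Rf\to(\langle g_j,f_0\rangle)_j$ and $B_0=O(\lambda^2)$. On $\{Z_k>0\}$, (8) therefore gives
$$B\sim\lambda(d_1-d_2)Z_k/d_1^2\asymp\lambda^{1+1/a}.$$
Consecutive values of $\lambda$ in the sequence have ratio tending to one, so monotonicity extends this to all $\lambda\to0$. Since $V\sim d_2$ and $\varkappa\sim\lambda$, we get $\rho_N(\mathcal R_k,\lambda)\sim\Psi_N(k,\varkappa)$ as $\lambda\to0$, uniformly in $N$. Theorem 2.2, applied conditionally on the features, and (20) finish the proof. ∎

**Proof of Theorem 4.6.** In both parts the class is $\mathcal F=\operatorname{span}\{\phi_i:i\in I\}$ for a finite set $I$. Splitting a function into its modes inside and outside $I$ shows that (3) holds whenever $\sup_x\sum_{i\in I}\phi_i(x)^2=O(1/\nu)$. In part 1 this supremum is at most $\max_xK(x,x)/\mu_k$, and in part 2 it is $O(k)$. Both bounds are $O(N^{a/(a+1)})$, so Theorem 2.2 applies. Letting $\lambda\to\infty$ gives
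$$\rho_N^*(\mathcal F)\le\sum_{i\notin I}\langle f,\phi_i\rangle^2+\frac{\sigma^2|I|}N .$$

In part 1 the right side is $O(k^{-sa}+k/N)=O(r_N(s))$. In part 2, put $\pi_i=\mu_i/\operatorname{tr}T$. Using $e^{-x}\le C_sx^{-s}$, the expectation of the right side is at most
$$\sum_i\langle f,\phi_i\rangle^2e^{-k\pi_i}+\frac{\sigma^2}N\sum_i\min(1,k\pi_i)=O\Big(k^{-s}+\frac{k^{1/a}}N\Big)=O(r_N(s)).$$
Markov's inequality completes the proof. ∎
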